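\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{rema}{Remark}[section]

\newcommand{\w}{\mathbf{w}}
\newcommand{\wb}{\bar{\mathbf{w}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\textbf{An Elementary Proof of Linear Convergence of the Boosted
Difference of Convex Functions Algorithm under a Value-at-Risk Constraint}}
\author{Claude}
\date{Autonomous unpublished manuscript}

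\begin{document}
\maketitle

\begin{abstract}
\noindent
Portfolio selection under a Value-at-Risk constraint leads to the minimization
of a difference of two polyhedral convex functions over a simplex. Thormann,
Vuong and Zemkoho designed a Boosted Difference of Convex Functions Algorithm
(BDCA) for this problem. Their main theorem asserts linear convergence to a
Karush--Kuhn--Tucker point if one of the two components is smooth near a limit
point, and their argument relies on the Kurdyka--\L ojasiewicz theory. This
paper gives a short and complete proof from the subgradient inequality. If the
algorithm does not stop, its iterates eventually jump back and forth across the
limit point on a fixed line, and the number of backtracking steps grows every
two iterations. This yields the explicit rate $\sqrt{\beta}$, where $\beta$ is
the backtracking factor. A two-asset example shows that the theorem depends on
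the backtracking rule, and not only on the descent that the rule guarantees.

\medskip\noindent
\textbf{Keywords}: Boosted Difference of Convex Functions Algorithm;
Backtracking; Linear Convergence; Polyhedral Functions; Value-at-Risk

\medskip\noindent
\textbf{Mathematics Subject Classification (2020)}: 65K05; 90C26; 91G10
\end{abstract}

\section{Introduction}

``Simplify, simplify'' [Henry D. Thoreau]. Convergence rates in non-convex
optimization are usually drawn from a general theory that covers many objective
functions at once. For a piecewise linear objective, it can be easier to
determine directly what the iterates do. This paper takes the direct route to
the linear convergence theorem of \citet[Theorem~3.3]{TVZ}. The following
subsections recall the portfolio problem, review the existing analyses, and
describe our contribution.

\subsection{Portfolio Selection with a Value-at-Risk Constraint}

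In the model of \citet{Markowitz}, an investor weighs expected return against
variance. A bound on the Value-at-Risk (VaR), a lower quantile of the return,
controls only the downside, but it makes the problem non-convex. For finitely
many scenarios, \citet{WHP} wrote the VaR as a difference of two multiples of
the Conditional Value-at-Risk (CVaR). On this basis, \citet{Wozabal} treated the
penalized problem as a Difference of Convex Functions (DC) program.

\subsection{DC Algorithms and their Convergence Analysis}

The DC Algorithm (DCA) minimizes $\phi=g-h$ by linearizing $h$ at the iterate
$\w_k$ and moving to the solution $\y_k$ of the resulting convex problem
[cf.\ \citet{PDLT}]. The Boosted DCA (BDCA) continues beyond $\y_k$ with a line
search [cf.\ \citet{AFV}; \citet{AV}]. To allow both components to be
non-smooth, \citet{TVZ} compare the trial points with $\w_k$ instead of $\y_k$,
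and they backtrack from the boundary of the feasible set. For the linear rate,
they obtain the Kurdyka--\L ojasiewicz (KL) exponent $1/2$ from a theorem of
\citet{LiPong}. The remaining steps are omitted, with a reference to the
techniques of \citet{ABRS} and others.

The closest later results that we know are those of \citet{LQZ}, for smooth
$h$, and of \citet{Nguyen}, for a multi-period VaR model with a quadratic
regularizer. Both use the KL property. Both also analyze a different line
search, which caps the step size and imposes the additional test
$\phi(\w_{k+1})\le\phi(\y_k)$. The algorithm of \citet{TVZ} has no such test,
and it can violate this inequality in every iteration
[cf.\ Section~\ref{sec:example}].

\subsection{Paper Contributions \& Outline}

We prove the theorem of \citet{TVZ} for their unmodified algorithm, with an
arbitrary starting point and arbitrary subgradients. The only outside tools are
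the basic rules for subdifferentials of convex functions. No KL inequality,
error bound, estimate of the path length or constraint qualification is needed.
The proof also gives the rate $\sqrt\beta$, which does not depend on the problem
data.

Some ingredients have a history. The descent estimate is standard
[cf.\ \citet{AFV}]. The principle that a small residual forces exact optimality
in a polyhedral problem underlies the finite termination of the proximal point
algorithm [cf.\ \citet{Rock76}; \citet{Ferris}], and we apply it to a difference
of two subdifferentials. The final oscillation on a line resembles the behavior
of the reflection method of \citet{MS}. We have not seen the remaining two
steps, a backward induction and a count of backtracking steps, in earlier
analyses of the BDCA.

Section~\ref{sec:model} states the problem and two elementary properties of
polyhedral functions. Section~\ref{sec:main} contains the algorithm and the
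proof. Section~\ref{sec:example} works out an example, and
Section~\ref{sec:end} concludes.

\section{Value-at-Risk as Difference of Polyhedral Functions}\label{sec:model}

This section recalls the DC program of \citet{TVZ} and isolates the structure
that the proof uses.

\begin{defi}[Polyhedral Function]
A function $\mathbb{R}^n\to\mathbb{R}$ is \textbf{polyhedral} if it is the
maximum of finitely many affine functions, called its pieces. A piece is
\textbf{active} at the points where it attains the maximum.
\end{defi}

Let $\x_1,\ldots,\x_S\in\mathbb{R}^n$ be return scenarios with probabilities
$p_1,\ldots,p_S$, and let $f(\w):=-\sum_j p_j\,\w^\top\x_j$. The CVaR at level
$a\in(0,1)$ is the average return over the worst outcomes of total probability
$a$. Thus
\[
 C_a(\w):=-a\cdot\mathrm{CVaR}_a(\w)
 =\max\Bigl\{-\textstyle\sum_j q_j\,\w^\top\x_j \ \Big|\
   0\le q_j\le p_j,\ \sum_j q_j=a\Bigr\}.
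\]
The maximum can be restricted to the finitely many vertices of the set of
admissible weights, so $C_a$ is polyhedral. For $0<\gamma<\alpha<1$, a penalty
$\tau>0$ and a threshold $r_{\min}$, the functions
\[
 G:=f+\frac{\tau}{\gamma}\max\{C_\alpha+\gamma r_{\min},\,C_{\alpha-\gamma}\}
 \qquad\text{and}\qquad H:=\frac{\tau}{\gamma}\,C_{\alpha-\gamma}
\]
are therefore polyhedral too. With $\rho>0$, the components
$g:=G+\frac\rho2\norm{\cdot}^2$ and $h:=H+\frac\rho2\norm{\cdot}^2$, and the
unit simplex $\Delta$, the problem reads
\begin{equation}\tag{$\mathcal P$}\label{eq:P}
 \underset{\w\in\Delta}{\text{minimize}}\quad
 \phi(\w):=g(\w)-h(\w)=G(\w)-H(\w).
\end{equation}
For small $\gamma$, this objective equals
$f+\tau\max\{r_{\min}-\mathrm{VaR}_\alpha,0\}$ [cf.\ \citet{Wozabal}]. The
financial interpretation plays no role in the proofs: \emph{from now on, $G$ and
$H$ are arbitrary polyhedral functions and $\Delta$ is an arbitrary non-empty
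bounded polyhedron.}

Let $F:=G$ on $\Delta$ and $F:=+\infty$ elsewhere. Then
$\partial F=\partial G+N_\Delta$ on $\Delta$, where $N_\Delta$ is the normal
cone, and $\partial F=\emptyset$ elsewhere. The subdifferential of a polyhedral
function is the convex hull of the gradients of its active pieces, and
$N_\Delta$ is generated by the outer normals of the active inequalities, an
equation counting as two inequalities [cf.\ \citet[Section~23]{Rock70}]. There
are only finitely many sets of active pieces and constraints, and whatever is
inactive at a point is inactive nearby. This gives two properties.
\begin{enumerate}
\item[(P1)] The sets $\partial F(\y)-\partial H(\w)$ with $\y,\w\in\Delta$ are
finitely generated, hence closed, and there are only finitely many of them.
\item[(P2)] Every $\wb\in\Delta$ is the center of an open ball $U$ on which only
pieces and constraints that are active at $\wb$ can be active. Hence
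$\partial F(\w)\subseteq\partial F(\wb)$ and
$\partial H(\w)\subseteq\partial H(\wb)$ for $\w\in U$. If $G$ or $H$ is
differentiable at $\wb$, then its active pieces coincide, so it is affine on $U$.
\end{enumerate}

\begin{defi}[KKT Point]
A point $\wb\in\Delta$ is a \textbf{Karush--Kuhn--Tucker (KKT) point} of
\eqref{eq:P} if
\[
 \zero\in\partial g(\wb)-\partial h(\wb)+N_\Delta(\wb)
 =\partial F(\wb)-\partial H(\wb).
\]
\end{defi}

For the simplex, $N_\Delta(\wb)$ consists of the vectors
$\nu\mathbf 1_n-\sum_i\pi_i\mathbf e_i$ with $\nu\in\mathbb{R}$, $\pi_i\ge0$ and
$\pi_i\bar w_i=0$, so this is the multiplier system of \citet{TVZ}.

\section{Convergence of the BDCA for Polyhedral DC Programs}\label{sec:main}

We first state the algorithm and show that its limit points are KKT points. The
linear rate follows in the second subsection.

\subsection{The Algorithm and its Basic Properties}

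Algorithm~\ref{alg} is Algorithm~2 of \citet{TVZ}, run without an iteration
limit. If it stops, we continue $\{\w_k\}$ as a constant sequence.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$\w_0\in\Delta$, $\rho>0$ and $\beta\in(0,1)$}
\For{$k=0,1,2,\ldots$}{
 choose any $\uu_k\in\partial h(\w_k)$\;
 $\y_k\gets\arg\min_{\w\in\Delta}\ g(\w)-\uu_k^\top\w$\quad and\quad
 $\dd_k\gets\y_k-\w_k$\;
 \lIf{$\dd_k=\zero$}{stop and return $\w_k$}
 $\bar\lambda_k\gets\max\{\lambda\mid\w_k+\lambda\dd_k\in\Delta\}$\quad and\quad
 $\lambda_k\gets\bar\lambda_k$\;
 \While{$\phi(\w_k+\lambda_k\dd_k)>\phi(\w_k)-\rho\lambda_k^2\norm{\dd_k}^2$}{
  $\lambda_k\gets\max\{1,\beta\lambda_k\}$\;}
 $\w_{k+1}\gets\w_k+\lambda_k\dd_k$\;}
\caption{Boosted Difference of Convex Functions Algorithm (BDCA)}\label{alg}
\end{algorithm}

Since $\y_k\in\Delta$, we have $\lambda_k\ge1$, so $\y_k$ lies on the segment
from $\w_k$ to $\w_{k+1}$. The next theorem contains Theorem~3.1 of \citet{TVZ}.
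It adds the common subgradient in part~(iii), on which the rest of the analysis
is built.

\begin{theo}\label{theo:basic}
Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] In every iteration, $\phi(\y_k)\le\phi(\w_k)-\rho\norm{\dd_k}^2$. If
$\dd_k=\zero$, then $\w_k$ is a KKT point. Otherwise the line search ends, and
$\phi(\w_{k+1})\le\phi(\w_k)-\rho\norm{\w_{k+1}-\w_k}^2$.
\end{enumerate}
Suppose that the algorithm does not stop, and let $\wb$ be any limit point of
$\{\w_k\}$. One exists because $\Delta$ is compact.
\begin{enumerate}
\item[(ii)] The values $\phi(\w_k)$ decrease strictly to $\phi(\wb)$, and
$\norm{\dd_k}\le\norm{\w_{k+1}-\w_k}\to0$.
\item[(iii)] For all large $k$ there is a
$\z_k\in\partial F(\y_k)\cap\partial H(\w_k)$. Moreover, $\wb$ is a KKT point.
\end{enumerate}
\end{theo}

\begin{proof}
(i) Put $\vv_k:=\uu_k-\rho\w_k$. The choice of $\uu_k$ and the optimality of
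$\y_k$ mean that
\begin{equation}\label{eq:opt}
 \vv_k\in\partial H(\w_k)\qquad\text{and}\qquad
 \vv_k-\rho\dd_k\in\partial F(\y_k).
\end{equation}
For $\dd_k=\zero$ this gives the KKT condition. In general, the two subgradient
inequalities yield
\[
 F(\y_k)-F(\w_k)+\rho\norm{\dd_k}^2\le\vv_k^\top\dd_k\le H(\y_k)-H(\w_k),
\]
which is the first claim. Hence the line search ends at $\lambda_k=1$ at the
latest, and the last claim is its acceptance test.

(ii) This follows from (i), the continuity of $\phi$ and $\lambda_k\ge1$.

(iii) By (P1), those sets $\partial F(\y)-\partial H(\w)$ that miss the origin
all miss one fixed ball around it. By \eqref{eq:opt}, the set
$\partial F(\y_k)-\partial H(\w_k)$ contains $-\rho\dd_k$, which tends to
$\zero$. So it contains $\zero$ for all large $k$. Choosing such a $k$ with
$\w_k$ and $\y_k$ in the ball $U$ of (P2), we obtain
$\z_k\in\partial F(\wb)\cap\partial H(\wb)$.
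\end{proof}

\subsection{Linear Convergence by Counting Backtracking Steps}

Linear convergence is understood in the R-linear sense, as in the works on which
\citet{TVZ} base their statement [cf.\ \citet{ABRS}].
Section~\ref{sec:example} shows that the error need not contract in every
iteration.

\begin{defi}[Linear Convergence]
A sequence $\{\w_k\}$ \textbf{converges linearly} to $\wb$ with rate $q\in(0,1)$
if there is a $c>0$ with $\norm{\w_k-\wb}\le c\,q^k$ for all $k$.
\end{defi}

\citet{TVZ} assume that $\nabla g$ or $\nabla h$ is locally Lipschitz continuous
around a limit point. We use only that one of these gradients exists at that
point.

\begin{theo}[Linear Convergence to a KKT Point]\label{theo:main}
Let $\wb$ be a limit point of the sequence $\{\w_k\}$ generated by
Algorithm~\ref{alg}. If $g$ or $h$ is differentiable at $\wb$, then $\{\w_k\}$
converges linearly to the KKT point $\wb$ with rate $\sqrt\beta$. If $g$ is
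differentiable at $\wb$, the algorithm even stops after finitely many
iterations.
\end{theo}

\begin{proof}
By Theorem~\ref{theo:basic}, $\wb$ is a KKT point. If the algorithm stops, there
is nothing more to show, so suppose that it does not. The iteration is described
by \eqref{eq:opt} and the line search. Both keep their form if we translate the
space, add constants to $G$ and $H$, or subtract the same linear function from
$G$ and $H$. We may thus assume that $\wb=\zero$ and $F(\zero)=H(\zero)=0$. Then
$\phi(\w_k)>0$ for all $k$ by Theorem~\ref{theo:basic}(ii).

Let $3\epsilon$ be the radius of the ball $U$ in (P2). After discarding finitely
many iterations and renumbering, $\z_k$ exists and
$\norm{\dd_k}\le\norm{\w_{k+1}-\w_k}<\epsilon$ for all $k\ge0$.

\medskip\noindent
\emph{Step 1: $g$ is not differentiable at $\zero$.}
Choose $k$ with $\norm{\w_k}<\epsilon$, so that $\w_k,\w_{k+1}\in U$. Since
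$\z_k\in\partial F(\y_k)$ and, by (P2), $\z_k\in\partial H(\zero)$, we have
\begin{equation}\label{eq:below}
 F(\y_k)\le\z_k^\top\y_k\le H(\y_k),\qquad\text{that is,}\qquad\phi(\y_k)\le0 .
\end{equation}
But $\y_k$ lies between $\w_k$ and $\w_{k+1}$, at both of which $\phi$ is
positive. Hence $\phi=G-H$ is not concave on $U$, so $G$ is not affine on $U$,
and the claim follows from (P2).

This proves the last assertion of the theorem and leaves the case that $h$ is
differentiable at $\zero$. Then $H$ agrees on $U$ with a linear function, which
we subtract from $G$ and $H$. Now $H=0$ on $U$, and the KKT condition says that
$\zero$ minimizes $F$.

\medskip\noindent
\emph{Step 2: $\y_k=\zero$ for all $k$.}
Suppose that $\norm{\y_{k+1}}<\epsilon$. Then $\y_{k+1}$, $\w_{k+1}$, $\w_k$ and
$\y_k$ lie in $U$, so $\z_k=\vv_k=\vv_{k+1}=\zero$. In particular, $\y_k$
minimizes $F$, which means that $F(\y_k)=0$. By \eqref{eq:opt} and (P2), both
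$-\rho\dd_k$ and $-\rho\dd_{k+1}$ belong to $\partial F(\zero)$. Evaluating the
subgradient inequality at $\y_k$ gives $\dd_k^\top\y_k\ge0$ and
$\dd_{k+1}^\top\y_k\ge0$. Therefore
\[
 (\y_{k+1}-\y_k)^\top\y_k
 =\bigl((\lambda_k-1)\dd_k+\dd_{k+1}\bigr)^\top\y_k\ge0,
\]
and so $\norm{\y_k}\le\norm{\y_{k+1}}<\epsilon$. By backward induction,
$\norm{\y_m}<\epsilon$ implies $\norm{\y_k}\le\norm{\y_m}$ for all $k\le m$.
Since $\dd_m\to\zero$, a subsequence of $\{\y_m\}$ tends to $\wb=\zero$, and the
claim follows.

\medskip\noindent
\emph{Step 3: the number of backtracking steps grows.}
By Step 2, $\dd_k=-\w_k$. Hence $\w_k\in U$ and $\w_{k+1}=(1-\lambda_k)\w_k$,
where $\lambda_k>1$ because $\w_{k+1}\ne\zero$. The iterates thus alternate
between the two sides of the origin on a fixed line $L$. On $\Delta\cap U$, the
function $\phi=F$ is convex and minimal at $\zero$, so it is non-decreasing
along rays from $\zero$. As $\phi(\w_{k+2})<\phi(\w_k)$, it follows that
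\begin{equation}\label{eq:shrink}
 \norm{\w_{k+2}}<\norm{\w_k}\qquad\text{for all }k.
\end{equation}
The line search starts at $\bb_k:=\w_k+\bar\lambda_k\dd_k$. This is the endpoint
of $L\cap\Delta$ on the side opposite to $\w_k$, so $\bb_{k+2}=\bb_k$. Since
$\lambda_k>1$, we have $\lambda_k=\beta^{j_k}\bar\lambda_k$, where $j_k\ge0$ is
the number of backtracking steps. The points $\w_k,\zero,\w_{k+1},\bb_k$ lie on
$L$ in this order, and hence
\[
 1-\beta^{j_k}=\frac{\norm{\bb_k-\w_{k+1}}}{\norm{\bb_k-\w_k}}
 =\frac{\norm{\bb_k}-\norm{\w_{k+1}}}{\norm{\bb_k}+\norm{\w_k}} .
\]
By \eqref{eq:shrink}, replacing $k$ with $k+2$ strictly increases the
non-negative numerator and decreases the denominator. Thus $j_{k+2}>j_k$. Since
these numbers are integers, $j_k\ge\lfloor k/2\rfloor$, and
\[
 \norm{\w_k}\le\norm{\w_{k+1}-\w_k}=\beta^{j_k}\norm{\bb_k-\w_k}
 \le\beta^{\lfloor k/2\rfloor}\operatorname{diam}\Delta .\qedhere
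\]
\end{proof}

\begin{rema}[Finite Termination with a Safeguard]
Inequality \eqref{eq:below} uses neither differentiability nor backtracking. If
the step size $\lambda_k\ge1$ is required to satisfy
$\phi(\w_{k+1})\le\phi(\y_k)$ in addition to the acceptance test, then
\eqref{eq:below} contradicts $\phi(\w_{k+1})>0$. Every such method therefore
stops at a KKT point of \eqref{eq:P} after finitely many iterations, without any
smoothness assumption. This includes the DCA, for which $\lambda_k=1$.
\end{rema}

\begin{rema}[Scope of the Result]
Theorem~\ref{theo:main} covers the portfolio problem, and more generally every
difference of polyhedral functions, regularized by $\frac\rho2\norm{\cdot}^2$,
on a compact set given by linear equations and inequalities.
\citet[Remark~3.4]{TVZ} also mention, without proof, arbitrary strongly convex
decompositions of a piecewise linear objective. We make no claim about
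decompositions that are not of the above form.
\end{rema}

\section{Application to a Two-Asset Portfolio}\label{sec:example}

This section is not needed for the proof. It shows that the oscillation of
Step~3 occurs in the portfolio problem, and that the backtracking rule has to
enter the analysis.

Take two equally likely scenarios $\x_1=(-1,0)^\top$ and $\x_2=(3,0)^\top$, and
let $0<\gamma<\alpha<\frac12$, $r_{\min}=-\frac12$, $\tau=4$, $\rho=\frac12$ and
$\beta=0.9$. If the first coordinate $s$ of $\w$ is non-negative, then
$C_a(\w)=as$ for $a<\frac12$. Thus $H$ is linear on this half-plane, and $h$ is
smooth around $\wb:=(\frac12,\frac12)^\top$. Writing the points of the simplex
as $\w=(\frac12+t,\frac12-t)^\top$, we find
\[
 \phi(\w)=-\tfrac12+e(t)\qquad\text{with}\qquad e(t):=\max\{-t,3t\}.
\]
Start at $t_0=0.01$. Since $e(t_k)$ decreases, $-0.03\le t_k\le0.01$ for all
$k$. The subproblem minimizes $e(t)+\frac12(t-t_k)^2$ and has the solution
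$t=0$. Hence $\y_k=\wb$ and $t_{k+1}=(1-\lambda_k)t_k$. A step size
$\lambda\ge1$ passes the acceptance test exactly if
\begin{equation}\label{eq:test}
 \lambda+\lambda^2|t_k|\le4\quad\text{for }t_k>0,\qquad\qquad
 3\lambda+\lambda^2|t_k|\le4\quad\text{for }t_k<0 .
\end{equation}

\subsection{Behavior with Backtracking}

The first trial $\bar\lambda_k=1+1/(2|t_k|)>4$ fails \eqref{eq:test}. All
$\lambda\in[1,3]$ pass if $t_k>0$, and all $\lambda\in[1,1.3]$ pass if $t_k<0$.
Backtracking by the factor $0.9$ therefore gives $\lambda_k>2.7$ and
$\lambda_k>1.17$, respectively. Consequently the algorithm never stops,
$\phi(\w_{k+1})>\phi(\y_k)$ for every $k$, and $|t_{k+1}|>1.7\,|t_k|$ for every
even $k$. When only $h$ is differentiable, the conclusion of
Theorem~\ref{theo:main} can thus be improved neither to finite termination nor
to Q-linear convergence.

\subsection{Behavior with the Largest Acceptable Step}

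Now let $\lambda_k$ instead be the largest step size that satisfies
\eqref{eq:test}. It lies in $(1,4)$, so it is feasible and $t_k\ne0$ for all
$k$. The acceptance test holds with equality, so $e_k:=e(t_k)$ satisfies
\[
 t_k^2\le e_k-e_{k+1}=\bigl(|t_k|+|t_{k+1}|\bigr)^2\le4e_k^2 .
\]
The left inequality gives $t_k\to0$, and the right one then gives
$e_{k+1}/e_k\to1$. Since $|t_k|\ge e_k/3$, the convergence is not linear. Yet
the objective is the same, the step sizes are bounded, and all conclusions of
Theorem~\ref{theo:basic} still hold. These conclusions and the KL exponent of
the objective therefore do not suffice to prove Theorem~\ref{theo:main}.

\section{Conclusions}\label{sec:end}

The linear convergence theorem of \citet{TVZ} follows from the subgradient
inequality and the finiteness of the family of active sets. If $g$ is
differentiable at a limit point, the BDCA stops. If $h$ is differentiable there
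and the BDCA does not stop, then the subproblem eventually returns the limit
point exactly. The only remaining error is the overshoot of the line search,
and backtracking forces it to zero with rate $\sqrt\beta$. We leave open whether
a linear rate persists when neither component is differentiable at a limit
point.

\begin{thebibliography}{99}\small

\bibitem[Arag\'on Artacho et~al.(2018)]{AFV}
Arag\'on Artacho, F.~J., Fleming, R.~M.~T. and Vuong, P.~T. (2018).
Accelerating the DC algorithm for smooth functions.
\emph{Mathematical Programming} 169, 95--118.

\bibitem[Arag\'on Artacho and Vuong(2020)]{AV}
Arag\'on Artacho, F.~J. and Vuong, P.~T. (2020).
The boosted difference of convex functions algorithm for nonsmooth functions.
\emph{SIAM Journal on Optimization} 30, 980--1006.

\bibitem[Attouch et~al.(2010)]{ABRS}
Attouch, H., Bolte, J., Redont, P. and Soubeyran, A. (2010).
Proximal alternating minimization and projection methods for nonconvex problems:
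an approach based on the Kurdyka--\L ojasiewicz inequality.
\emph{Mathematics of Operations Research} 35, 438--457.

\bibitem[Ferris(1991)]{Ferris}
Ferris, M.~C. (1991). Finite termination of the proximal point algorithm.
\emph{Mathematical Programming} 50, 359--366.

\bibitem[Li and Pong(2018)]{LiPong}
Li, G. and Pong, T.~K. (2018). Calculus of the exponent of
Kurdyka--\L ojasiewicz inequality and its applications to linear convergence of
first-order methods. \emph{Foundations of Computational Mathematics} 18,
1199--1232.

\bibitem[Li et~al.(2026)]{LQZ}
Li, Z., Qi, T. and Zeng, T. (2026). An improved boosted DC algorithm for
nonsmooth functions with applications in image recovery. arXiv:2602.04237.

\bibitem[Markowitz(1952)]{Markowitz}
Markowitz, H. (1952). Portfolio selection. \emph{The Journal of Finance} 7,
77--91.

\bibitem[Motzkin and Schoenberg(1954)]{MS}
Motzkin, T.~S. and Schoenberg, I.~J. (1954). The relaxation method for linear
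inequalities. \emph{Canadian Journal of Mathematics} 6, 393--404.

\bibitem[Nguyen(2026)]{Nguyen}
Nguyen, T.~T.~V. (2026). Multi-period Value-at-Risk constrained portfolio
optimization via DC programming. arXiv:2608.13748.

\bibitem[Pham Dinh and Le Thi(1997)]{PDLT}
Pham Dinh, T. and Le Thi, H.~A. (1997). Convex analysis approach to d.c.\
programming: theory, algorithms and applications.
\emph{Acta Mathematica Vietnamica} 22, 289--355.

\bibitem[Rockafellar(1970)]{Rock70}
Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Rockafellar(1976)]{Rock76}
Rockafellar, R.~T. (1976). Monotone operators and the proximal point algorithm.
\emph{SIAM Journal on Control and Optimization} 14, 877--898.

\bibitem[Thormann et~al.(2024)]{TVZ}
Thormann, M.-L., Vuong, P.~T. and Zemkoho, A.~B. (2024). The boosted difference
of convex functions algorithm for Value-at-Risk constrained portfolio
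optimization. arXiv:2402.09194. The algorithm and the numbering cited here are
those of the revised working paper (v2).

\bibitem[Wozabal(2012)]{Wozabal}
Wozabal, D. (2012). Value-at-Risk optimization using the difference of convex
algorithm. \emph{OR Spectrum} 34, 861--883.

\bibitem[Wozabal et~al.(2010)]{WHP}
Wozabal, D., Hochreiter, R. and Pflug, G.~Ch. (2010). A difference of convex
formulation of value-at-risk constrained optimization. \emph{Optimization} 59,
377--400.

\end{thebibliography}
\end{document}
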